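\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Minimum-norm Solutions for Tanh Networks in the Kernel Regime Need Stretched Exponential Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many tanh features with Gaussian weights are needed for the minimum-norm interpolant of $n$ noiseless samples to generalize, in any fixed dimension $d$. For targets in the reproducing kernel Hilbert space of the model, the threshold for the width $m$ is $\ln m\asymp n^{2/(3d)}$. Between $m=n$ and this threshold, and so at every polynomial width, the risk for a typical target grows faster than any power of $n$. For Gevrey targets of order $s\in(1,3/2)$ the threshold is $\ln m\asymp n^{(2-2/s)/d}$. Analytic targets need only polynomial width, and for $s>3/2$ no width is enough. The same results hold for lazily trained two-layer networks, and the divergence persists at every depth.
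\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent samples from a distribution $P$ on $Q=[0,1]^d$ whose density lies between $p_0$ and $1/p_0$. The labels $y_i=f^*(x_i)$ are free of noise. Given a normed hypothesis space, the minimum-norm solution $\hat f$ is its element of least norm with $\hat f(x_i)=y_i$ for all $i$. We ask how large the model must be for the population risk
\[
R(\hat f)=\tfrac12\,\EE_{x\sim P}\,(\hat f(x)-f^*(x))^2
\]
to be small. Throughout, $d\ge1$ is fixed and $\sigma=\tanh$. We consider three models.

\paragraph*{The random feature model.}
Let $\mu$ be the standard Gaussian measure on $\RR^{d+1}$, and put $\varphi(x;\theta)=\sigma(w\cdot x+b)$ for $\theta=(w,b)$. The model is
\[
f_m(x;a)=\frac1m\sum_{j=1}^m a_j\varphi(x;\theta_j),\qquad \theta_j\overset{\text{i.i.d.}}{\sim}\mu,
\]
and $\hat f$ minimizes $\|a\|$ among interpolants. Let $\cH_k$ be the reproducing kernel Hilbert space (RKHS) on $Q$ of $k(x,x')=\EE_\mu[\varphi(x;\theta)\varphi(x';\theta)]$. Let $K=(k(x_i,x_j))$, and let $K^m$ be the same matrix with $\mu$ replaced by the empirical measure $\mu_m$ of the $\theta_j$. We allow $m=\infty$, which means $\mu_m=\mu$ and gives kernel interpolation.

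\paragraph*{The two-layer neural network model.}
Let $F(x;\vartheta)=m^{-1/2}\sum_j a_j\varphi(x;\theta_j)$, where $\vartheta$ collects all the parameters. At the initial point $\vartheta_0$ we take $\theta_j\sim\mu$ and $a_j=\pm1$. We train all parameters of $\alpha(F(\cdot;\vartheta)-F(\cdot;\vartheta_0))$ to convergence by gradient flow on the empirical square loss. The limit of the trained function as $\alpha\to\infty$ is the \emph{lazy solution} \cite{COB}.

\paragraph*{Deep neural networks.}
For a fixed depth $L$, let
\begin{equation}\label{eq:deep}
u^0(x)=x,\qquad u^l(x)=m^{-1/2}\sigma(A^lu^{l-1}(x)+b^l)\in\RR^m,\qquad F(x;\vartheta)=a\cdot u^L(x).
\end{equation}
Initially the entries of $A^l$ and $b^l$ are independent standard Gaussians and $a_j=\pm1$. We study the lazy solution, and the \emph{output-layer solution}, which is the interpolant $v\cdot u^L$ with least $\|v\|$.

\medskip
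E, Ma and Wu \cite{EMW} proved that the minimum-norm random feature solution attains the Monte Carlo rate for every $f^*\in\cH_k$, provided that
\begin{equation}\label{eq:EMW}
m\gtrsim n^2\ln n/\lambda_n(K)^2,
\end{equation}
where $\lambda_n$ denotes the smallest eigenvalue. They pointed to double descent \cite{BHMM} as evidence that some over-parametrization is needed. Later work suggests that far less than \eqref{eq:EMW} should do. Under hypercontractivity and concentration assumptions, $m\ge n^{1+\delta}$ features match the kernel method \cite{MMM}. Polynomial width suffices when the whitened features are sub-Gaussian and satisfy a small ball condition \cite{CMM}. Width of order $n\log n$ gives a well conditioned Fourier feature matrix when the dimension or the frequency scale is large enough \cite{CS}. The deterministic equivalents of \cite{DLM}, proved for ridge regression with concentrated eigenfunctions, place the peak of the risk at $m=n$.

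These theorems do not cover exact interpolation by tanh features in fixed dimension. There the Gram matrix is known to be very ill conditioned, which slows down training \cite{PSG}, but this alone says nothing about the risk with clean labels. Random features have spectral approximation rates for Gevrey and analytic targets \cite{MY}, and experiments indicate that their interpolants overcome Runge's classical example \cite{ABFCP}.

We show that \eqref{eq:EMW} is necessary, up to the value of the exponent of $\lambda_n(K)$. Our results are as follows.
\begin{itemize}
\item For the random feature model, $\ln(1/\lambda_n(K))\asymp n^{2/(3d)}$, and this is also the threshold for $\ln m$. Above it, the risk decays faster than any power of $n$ on all of $\cH_k$. Below it, the risk for a typical $f^*\in\cH_k$ diverges at every width $m\ge n$, and
\[
\ln R(\hat f)\asymp n^{1/d}/\sqrt{\ln m}\qquad\text{when } m\ge n^2.
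\]
\item For Gevrey targets of order $s\in(1,3/2)$, the threshold is $\ln m\asymp n^{(2-2/s)/d}$. Width $n^2$ suffices for every analytic target. For typical targets of order $s>3/2$, even the infinite-width solution diverges.
\item Both statements hold for the lazy solution of a two-layer network.
\item At every depth, the output-layer solution has the threshold $\ln m\asymp n^{2/(3d)}$ on its RKHS, and the lazy solution diverges below this threshold.
\end{itemize}

The lower bounds follow the principle of Platte, Trefethen and Kuijlaars \cite{PTK}: a scheme that converges too fast on analytic functions must be unstable. Their theorem concerns equispaced points on an interval and uses the extremal polynomials of Coppersmith and Rivlin \cite{CR}. We need three further ingredients: an estimate of how well finitely many random neurons reproduce plane waves, bandlimited substitutes for those polynomials at random points of a cube, and an interpolation estimate at frequencies $O(n^{1/d})$ with no logarithmic loss in the frequency.

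We will use two known results. The first is the multivariate Remez inequality.

\begin{theorem}[\cite{BG}]\label{thm:remez}
Let $I\subset\RR^D$ be a cube, $E\subset I$ a set of positive measure, and $\eta=1-|E|/|I|$. Every real polynomial $p$ of degree at most $J$ satisfies
\[
\sup_I|p|\le\Big(\frac{1+\eta^{1/(2D)}}{1-\eta^{1/(2D)}}\Big)^J\sup_E|p|\le\Big(\frac{4D|I|}{|E|}\Big)^J\sup_E|p|.
\]
\end{theorem}

The second is the VC law of large numbers \cite[Theorem 8.3.23]{V}, combined with McDiarmid's inequality. The sets in it form a class of VC dimension $O(\dim\cV)$.

\begin{theorem}\label{thm:vc}
Let $\cV$ be a linear space of real functions, and let $\pi_M$ be the empirical measure of $M$ independent samples from a distribution $\pi$. If $M\eta^2\ge C\dim\cV$, then with probability at least $1-e^{-M\eta^2/2}$,
\[
\pi(|v|>t)\le\pi_M(|v|>t)+\eta\qquad\text{for all }v\in\cV,\ t\ge0.
\]
\end{theorem}

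\paragraph*{Notation.}
The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d,p_0,s,L$, and $n$ is assumed to be large. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-2})$ over the inputs and the weights. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|f\|_\infty=\sup_Q|f|$. The set $Q_\rho\subset\mathbb C^d$ is the open $\rho$-neighborhood of $Q$ in the maximum norm. For a real signed measure $\nu$ on $Q$, let $\nu(f)=\int f\,d\nu$ and $\hat\nu(\omega)=\nu(e^{i\omega\cdot x})$. Finally,
\[
N=n^{1/d},\qquad W=\min\{\sqrt{\ln m},\,N^{1/3}\},\qquad
S=\begin{cases}N/W,& m\ge n^2,\\ N/\ln n,& n\le m<n^2.\end{cases}
\]
We often use that $W^2\le N/W$, and that $|\sigma(z)|\le1$ when $|\operatorname{Im}z|\le\pi/4$.

\section{The random feature model}\label{sec:rf}

Let $k(x,x')=\sum_je_j(x)e_j(x')$ be the Mercer expansion with respect to $P$, ordered by decreasing eigenvalues. Then $(e_j)$ is an orthonormal basis of $\cH_k$. Our typical target is
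\begin{equation}\label{eq:xi}
\xi=\sum_{j\ge1}j^{-1}\zeta_je_j,\qquad \zeta_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
\end{equation}
It belongs to $\cH_k$ almost surely, and its law has full support there.

\begin{theorem}\label{thm:rkhs}
There are constants $c,C$ for which the following hold.
\begin{enumerate}
\item[(i)] For almost every $f^*=\xi$, all large $n$, and every $m$ with $n\le m\le\exp(cN^{2/3})$, we have $R(\hat f)\ge e^{cS}$ with probability at least $1-1/n$. If also $m\ge n^2$, then with the same probability
\[
cN/\sqrt{\ln m}\le\ln R(\hat f)\le CN/\sqrt{\ln m}.
\]
\item[(ii)] If $m\ge\exp(CN^{2/3})$, then w.h.p. $\|\hat f-f^*\|_\infty\le\exp(-cN^{2/3})\|f^*\|_{\cH_k}$ for all $f^*\in\cH_k$.
\item[(iii)] W.h.p., $cN^{2/3}\le\ln(1/\lambda_n(K))\le CN^{2/3}$.
\end{enumerate}
\end{theorem}

For $s\ge1$, the Gevrey class $G^s$ consists of the functions with $|\partial^\beta f|\le M^{|\beta|+1}(|\beta|!)^s$ on a neighborhood of $Q$, for some $M$ and all $\beta$. Thus $G^1$ is the class of analytic functions. With independent standard Gaussian coefficients, the series
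\[
\xi_s(x)=\sum_{\omega\in\ZZ^d}e^{-\|\omega\|^{1/s}}\big(\zeta_\omega\cos(\omega\cdot x)+\zeta'_\omega\sin(\omega\cdot x)\big)
\]
belongs to $G^s$ almost surely.

\begin{theorem}\label{thm:gevrey}
\begin{enumerate}
\item[(i)] Let $1\le s<3/2$ and $f^*\in G^s$. There is a constant $C_*$, depending on $f^*$, such that if $m\ge n^2$ and $\ln m\ge C_*N^{2-2/s}$, then w.h.p. $\|\hat f-f^*\|_\infty\le e^{-cN/W}$.
\item[(ii)] Let $s>1$, and let $m=m(n)\in[n,\infty]$ be any sequence of widths. If $s\le3/2$, assume that $\ln m\le cN^{2-2/s}$. Then for almost every $f^*=\xi_s$ and all large $n$, we have $R(\hat f)\ge e^{cS}$ with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

Both theorems come from a study of the error functional. For distinct $x_i$ the analytic functions $\varphi(x_i;\cdot)$ are linearly independent, as one sees from $\sigma(t)=1-2e^{-2t}+O(e^{-4t})$ by letting $b\to\infty$. Hence $K^m$ is almost surely invertible when $m\ge n$, and $\hat f=\sum_iy_i\ell_i$ with functions $\ell_i$ that do not depend on the labels. Put
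\[
\nu_x=\delta_x-\sum_i\ell_i(x)\delta_{x_i},\qquad \Lambda(x)=\sum_i|\ell_i(x)|,
\]
so that $f^*(x)-\hat f(x)=\nu_x(f^*)$.

Let $\cH_m$ be the space of functions $\int a(\theta)\varphi(\cdot;\theta)\,d\mu_m$, normed by the least possible $\|a\|_{L^2(\mu_m)}$. Minimum-norm interpolation is an orthogonal projection in $\cH_m$. The dual norm of a measure $\nu$ is
\[
\|\nu\|_m=\|\Phi_\nu\|_{L^2(\mu_m)},\qquad\text{where }\Phi_\nu(\theta)=\nu(\varphi(\cdot;\theta)).
\]

We begin with a standard form of propagation of smallness.

\begin{lemma}\label{lem:prop}
For every $D$ there is $\Gamma\ge e$ with the following property. Let $I\subset\RR^D$ be a cube of side $\rho$. Let $h$ be real on $I$, and holomorphic and bounded by $1$ on the concentric polydisc of radius $\Gamma\rho$. Then its Taylor polynomial of degree less than $J$ has error at most $\Gamma^{-J}$ on $I$. If moreover $0<\kappa\le1$ and $|h|\le y$ outside a fraction $\kappa^{2D}/2$ of $I$, then
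\[
\sup_I|h|\le3y^{1-\kappa/2}.
\]
\end{lemma}
\begin{proof}
Cauchy's estimate on complex lines through the center bounds the error by $\sum_{j\ge J}(2\Gamma)^{-j}\le\Gamma^{-J}$. For the second claim we may assume $0<y<1$. Take $J=\lceil\ln(1/y)/\ln\Gamma\rceil$. The Taylor polynomial is at most $2y$ outside the exceptional set, so Theorem \ref{thm:remez} gives $\sup_I|h|\le3ye^{C_D\kappa(J-1)}$. It remains to choose $\ln\Gamma\ge2C_D$.
\end{proof}

The next lemma is a sampling inequality for analytic functions, in the spirit of \cite{RZ}. It shows that interpolation is very accurate on the unit ball of $\cH_m$.

\begin{lemma}\label{lem:zeros}
Fix $c'>0$. W.h.p., every $h$ that is real on $Q$, is holomorphic and bounded by $1$ on $Q_{c'/W}$, and satisfies $\max_i|h(x_i)|\le e^{-N/W}$, has $\|h\|_\infty\le e^{-cN/W}$. Here $c$ also depends on $c'$. Consequently there is $c_0>0$ such that w.h.p.
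\begin{equation}\label{eq:power}
\sup_{x\in Q}\|\nu_x\|_m\le e^{-c_0N/W}.
\end{equation}
\end{lemma}
\begin{proof}
Cut $Q$ into cubes of side $\rho\asymp1/W$ with $\Gamma\rho<c'/W$. W.h.p. each cube contains at least $p_0n\rho^d/2$ inputs. Condition on which inputs fall in which cube. In each cube apply Theorem \ref{thm:vc}, with $\eta=p_0^2/2$, to the polynomials of degree less than $J=\lfloor cN/W\rfloor$, where $c$ is small. It follows that w.h.p., if such a polynomial is at most $t$ in modulus at the inputs in a cube, then it is so on half of that cube. We apply this to the Taylor polynomials of $h$, and find $|h|\le3e^{-J}$ on half of each cube. Lemma \ref{lem:prop} with $\kappa=1$ gives the first claim.

For large $C$ we have $\mu(\|w\|_1>CW)\le e^{-4W^2}$. By Markov's inequality, $\mu_m(\|w\|_1>CW)\le e^{-2W^2}$ w.h.p. If $W=\sqrt{\ln m}$, this mass is below $1/m$ and therefore zero. Otherwise $W^2=N/W$. In both cases, by Cauchy--Schwarz, each $g$ in the unit ball of $\cH_m$ splits as
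\begin{equation}\label{eq:split}
g=g_1+g_2,\qquad g_1\text{ holomorphic with }|g_1|\le1\text{ on }Q_{c/W},\qquad\|g_2\|_\infty\le e^{-N/W}.
\end{equation}
The difference between $g$ and its interpolant also lies in the unit ball, and it vanishes at the inputs. Applying the first claim to the holomorphic part of this difference proves \eqref{eq:power}.
\end{proof}

We next show that a measure which nearly annihilates the sampled neurons nearly annihilates plane waves.

\begin{lemma}\label{lem:key}
Let $V\ge1$, $\Omega>0$ and $T\ge\sqrt N$, and put $\Delta=V^2+\Omega/V+T/V^2$. If $m\ge e^{CV^2}(T+\Omega/V)^d$, then w.h.p. every signed measure $\nu$ on $Q$ satisfies
\begin{equation}\label{eq:key}
\sup_{\|\omega\|_\infty\le\Omega}|\hat\nu(\omega)|\le e^{C\Delta}\|\nu\|_m+e^{-T}\|\nu\|_{\TV}.
\end{equation}
\end{lemma}
\begin{proof}
Assume $\|\nu\|_{\TV}=1$. Let $U=dV$, $t=\Omega/V$ and $\Theta=[-4U,4U]^{d+1}$.

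\emph{Step 1: plane waves as superpositions of neurons.} Let $H$ be entire and rapidly decreasing in horizontal strips. Integrate $H(z)\coth(z-u)$ around the strip $|\operatorname{Im}z|\le\pi/2$. Since $\coth(v\pm i\pi/2)=\sigma(v)$, we obtain the classical inversion formula
\[
H(u)=\int_\RR\beta(b)\sigma(u+b)\,db,\qquad\beta(b)=\frac{H(-b+i\pi/2)-H(-b-i\pi/2)}{2\pi i}\qquad(u\in\RR).
\]
Put $T'=T+2t+4U+2$ and $\gamma=T'/U^2$, and take
\[
H(z)=e^{itz}\chi(z),\qquad\chi(z)=\sqrt{\gamma/\pi}\int_{-2U}^{2U}e^{-\gamma(z-v)^2}dv.
\]
Gaussian tail bounds give $|1-\chi|\le e^{-T'}$ on $[-U,U]$ and $\int_{|b|>4U}\chi\le4Ue^{-4T'}$. Also $\int_\RR\chi=4U$ and $|\beta(b)|\le e^{2t+3\gamma}\chi(b)$. Since $\gamma\le T'$, it follows that
\[
\Big|e^{itu}-\int_{-4U}^{4U}\beta(b)\sigma(u+b)\,db\Big|\le\tfrac12e^{-T}\quad(|u|\le U),\qquad\int_\RR|\beta|\le e^{C_1\Delta}.
\]
Substitute $u=w\cdot x$ with $w=\omega/t\in[-V,V]^d$, and integrate against $\nu$:
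\begin{equation}\label{eq:step1}
|\hat\nu(\omega)|\le e^{C_1\Delta}\sup_\Theta|\Phi_\nu|+\tfrac12e^{-T}.
\end{equation}

\emph{Step 2: from the sampled neurons to all of $\Theta$.} Let $J=\lceil2T+2C_1\Delta+6\rceil$. For $\theta\in\Theta$ the function $\varphi(\cdot;\theta)$ is holomorphic and bounded by $1$ on $Q_{c/V}$. Cut $Q$ into at most $(CV)^d$ cubes, and on each cube replace $\varphi(\cdot;\theta)$ by its Taylor polynomial of degree less than $J$. The Taylor coefficients are functions of $\theta$, which we extend by zero outside $\Theta$. They span a space $\cV$ of dimension at most $(CVJ)^d$. This space does not depend on $\nu$, and it contains a function $v$ with $|\Phi_\nu-v|\le e^{-J}$ on $\Theta$.

Let $\eta=e^{-C_2V^2}$. By Chebyshev's inequality, $\mu_m(|v|>\eta^{-1/2}\|\nu\|_m+e^{-J})\le\eta$. By the assumption on $m$, Theorem \ref{thm:vc} applies to $\cV$ with failure probability at most $e^{-T}$. Hence
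\[
|\Phi_\nu|\le y:=\eta^{-1/2}\|\nu\|_m+2e^{-J}
\]
on $\Theta$, outside a set of $\mu$-measure at most $2\eta$.

The function $\Phi_\nu$ is holomorphic and bounded by $1$ where $\|\operatorname{Im}\theta\|_1\le\pi/4$. Tile $\Theta$ by cubes whose side is comparable to a small constant. The density of $\mu$ is at least $e^{-CV^2}$ on $\Theta$. So for large $C_2$, the exceptional set fills at most a fraction $V^{-4(d+1)}/2$ of each cube. Lemma \ref{lem:prop} with $\kappa=V^{-2}$, together with $y\ge e^{-J}$, gives
\[
\sup_\Theta|\Phi_\nu|\le3e^{J/(2V^2)}y\le e^{C\Delta}\|\nu\|_m+6e^{-J/2}.
\]
Inserting this in \eqref{eq:step1} proves the lemma.
\end{proof}

The following lemma says that frequencies of order $N$ resolve the sample, although the sample contains tight clusters.

\begin{lemma}\label{lem:resolve}
W.h.p., every $\nu=\sum_iv_i\delta_{x_i}$ satisfies
\[
\max\{|\hat\nu(\omega)|:\omega\in\ZZ^d,\ \|\omega\|_\infty\le CN\}\ge e^{-C\ln^2n}\|v\|_1.
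\]
\end{lemma}
\begin{proof}
Distances are in the maximum norm. W.h.p. the inputs are $n^{-4}$-separated. We claim that w.h.p. they can be partitioned into $O(\ln n)$ classes $Y$, where $Y$ is $\delta_Y$-separated, $\delta_Y\le1$, and $\sum_Y1/\delta_Y\le CN$.

W.h.p. the sample can be embedded in a Poisson process of intensity $2n/p_0$ on $Q$, so it suffices to partition this process. Choose $J$ with $N\le2^J<2N$. Visit the dyadic cubes of side $2^{l-J}$, for $l=0,\dots,J$ in turn. From each cube remove $H$ of the remaining points, or all of them if there are fewer. Let $Z_l$ be the number of points left in a cube of level $l$, and let $q_l=\EE2^{Z_l}-1$. Since $2^{(z-H)_+}-1\le2^{-H}(2^z-1)$, independence gives
\[
q_0\le2^{-H}e^{2/p_0},\qquad q_{l+1}\le2^{-H}\big((1+q_l)^{2^d}-1\big)\le2^{2^d-H}q_l\quad\text{if }q_l\le1.
\]
For a large constant $H$ we get $q_J\le n^{-2}$, so w.h.p. no point is left. The points removed at level $l$ split into $2^dH$ classes that are $2^{l-J}$-separated. This proves the claim.

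Fix $i$ and a class $Y$. We construct a trigonometric polynomial of degree at most $C/\delta_Y$, bounded by $Cn^4$, that equals $1$ at $x_i$ and vanishes on $Y\setminus\{x_i\}$. At most one point of $Y\setminus\{x_i\}$ is closer than $\delta_Y/2$ to $x_i$. A multiple of a shifted sine of one coordinate vanishes at that point, equals $1$ at $x_i$, and is bounded by $2n^4$. The other points, together with $x_i$, are $\delta_Y/2$-separated. Let
\[
\Psi(x)=\prod_{l=1}^d\Big(\frac{\sin(Mx^{(l)}/2)}{M\sin(x^{(l)}/2)}\Big)^{2d},\qquad M=\lceil C/\delta_Y\rceil.
\]
On $[-1,1]^d$ we have $0\le\Psi(x)\le(\pi/(M\|x\|_\infty))^{2d}$. So on these points the matrix $(\Psi(y-y'))$ has unit diagonal and off-diagonal row sums at most $1/2$. Therefore a combination of translates of $\Psi$, with coefficients of $\ell_1$ norm at most $2$, takes the required values there. We multiply it by the sine factor.

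The product of these polynomials over all classes is a trigonometric polynomial $p_i$ of degree at most $CN$ with $p_i(x_j)=\delta_{ij}$. It has $O(n)$ coefficients, each bounded by $e^{C\ln^2n}$. The lemma follows from $v_i=\nu(p_i)$.
\end{proof}

We now construct a bandlimited function that is tiny on the sample but large near a corner of $Q$. The extra generality is used in Section \ref{sec:deep}.

\begin{lemma}\label{lem:runge}
Let $z_1,\dots,z_n\in Q$ be independent with density at most $C$. Let $N^{-1/2}\le\delta\le\rho\le1$, and let $D\subset[0,\delta]^d$ have measure at least $c\delta^d$. W.h.p. there are an integer $r\asymp N\delta$ and a function $G(z)=\int_{\|\omega\|_\infty\le\Omega}g(\omega)e^{i\omega\cdot z}d\omega$ such that
\[
|G|\ge1\text{ on half of }D,\qquad\max_i|G(z_i)|\le e^{-r},\qquad\Omega=CN\sqrt{\delta/\rho},\qquad\|g\|_{L^1}\le e^{CN\sqrt{\delta\rho}}.
\]
\end{lemma}
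\begin{proof}
Let $H\ge1$ be a constant chosen below. W.h.p. the cube $[0,H\delta]^d$ contains at most $Cn(H\delta)^d$ of the points. By counting dimensions, some nonzero real polynomial $p$ of degree at most $r=\lceil CHN\delta\rceil$ vanishes at all of them. Normalize $p$ so that $1$ is a median of $|p|$ on $D$. Theorem \ref{thm:remez} gives
\begin{equation}\label{eq:growth}
|p(z)|\le\big(C_3\max\{1,\|z\|_\infty/\delta\}\big)^{dr}\qquad(z\in\RR^d),
\end{equation}
where $C_3\ge1$ does not depend on $H$. With $\operatorname{sinc}t=(\sin t)/t$, define
\[
\tau(t)=\operatorname{sinc}\sqrt{\frac{t(t+\rho)}{\delta\rho}},\qquad G(z)=p(z)\prod_{l=1}^d\big(2\tau(z^{(l)})\big)^{4dr}.
\]
On $[0,\delta]$ we have $\tau\ge\operatorname{sinc}\sqrt2>1/2$, so $|G|\ge1$ on half of $D$. For $t\ge0$ we have $|\tau(t)|\le\min\{1,\sqrt{\delta/t}\}$. Thus at a point $z_i$ outside $[0,H\delta]^d$, \eqref{eq:growth} gives $|G(z_i)|\le(2^{4d}C_3/H)^{dr}$. This is at most $e^{-r}$ when $H=2^{4d}eC_3$.

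Next, $|\tau|\le e^{\sqrt{\rho/\delta}}$ on $[-\rho,0]$, and $\tau(-\rho-t)=\tau(t)$. Together with the bound for $t\ge0$, this yields
\[
\int_\RR(1+|t|/\delta)^{dr}|\tau(t)|^{4dr}dt\le e^{Cr\sqrt{\rho/\delta}}.
\]
By \eqref{eq:growth}, $\|G\|_{L^1(\RR^d)}\le e^{CN\sqrt{\delta\rho}}$. The function $\tau$ is entire of exponential type $(\delta\rho)^{-1/2}$. By the Paley--Wiener theorem in each variable, the Fourier transform of $G$ is supported where $\|\omega\|_\infty\le4dr(\delta\rho)^{-1/2}\le\Omega$. It is bounded by $\|G\|_{L^1}$, and the volume $O(n)$ of its support is absorbed in the exponent.
\end{proof}

These lemmas determine how strongly interpolation amplifies its data.

\begin{proposition}\label{prop:leb}
There is $c_1>0$ such that, for $n\le m\le\infty$, w.h.p. $\Lambda\ge e^{c_1S}$ on a subset of $Q$ of measure at least $1/n$. If $m\ge n^2$, then also w.h.p.
\begin{equation}\label{eq:upper}
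\|\Lambda\|_\infty\le\sqrt{n/\lambda_n(K^m)}\le e^{CN/W}.
\end{equation}
\end{proposition}
\begin{proof}
The interpolant of a sign vector has $\cH_m$ norm at most $\sqrt{n/\lambda_n(K^m)}$, and this norm dominates the supremum norm. This is the first inequality in \eqref{eq:upper}. For the second, apply Lemma \ref{lem:key} with $V=cW$, $\Omega=CN$ and $T=N/W$ to $\nu=\sum_iv_i\delta_{x_i}$. By Lemma \ref{lem:resolve},
\[
e^{-C\ln^2n}\|v\|_1\le e^{CN/W}\sqrt{v^TK^mv}+e^{-N/W}\|v\|_1,
\]
and the last term is at most half of the left side.

For the lower bound, let $\eps>0$ be small. The constants $C$ below do not depend on $\eps$. Put
\begin{equation}\label{eq:param}
V=\begin{cases}\eps W,&m\ge n^2,\\1,&m<n^2,\end{cases}\qquad\rho=\frac1V,\qquad\delta=\frac{\eps^2V}{W^2},\qquad T=\frac{\sqrt\eps\,N}{W}.
\end{equation}
Take $G$ from Lemma \ref{lem:runge}, with $z_i=x_i$ and $D=[0,\delta]^d$. Each of $\Omega/V$, $r$ and $\ln\|g\|_{L^1}$ is at most $C\eps N/W$. Hence $\Delta\le C\sqrt\eps N/W$, and the width condition of Lemma \ref{lem:key} holds in both cases when $\eps$ is small.

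Suppose that $|G(x)|\ge1$ and $\Lambda(x)\le e^r/2$. Then $|\nu_x(G)|\ge1/2$ and $\|\nu_x\|_{\TV}\le e^r$. On the other hand, \eqref{eq:key} and \eqref{eq:power} give
\[
|\nu_x(G)|\le\|g\|_{L^1}\big(e^{C\Delta-c_0N/W}+e^{r-T}\big)\le e^{(C\sqrt\eps-c_0)N/W}+e^{(C\eps-\sqrt\eps)N/W}.
\]
For a small fixed $\eps$ the right side tends to zero, a contradiction. So $\Lambda>e^r/2$ on half of $D$. Finally, $r\asymp N\delta$ is at least a constant multiple of $S$, and $n\delta^d\to\infty$.
\end{proof}

Clean labels excite this instability when the target has enough content at frequencies of order $N$.

\begin{lemma}\label{lem:target}
Let $f^*$ be a Gaussian process with continuous paths, independent of the inputs and the weights. Suppose that w.h.p. the inputs satisfy
\begin{equation}\label{eq:var}
\operatorname{Var}_{f^*}\Big(\sum_iv_if^*(x_i)\Big)\ge e^{-c_1S}\|v\|_1^2\qquad\text{for all }v\in\RR^n.
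\end{equation}
Then, outside a set of paths of probability at most $4ne^{-c_1S/4}$, we have $\|\hat f\|^2_{L^2(P)}\ge e^{c_1S/3}$ with probability at least $1-1/(2n)-O(n^{-2})$ over the inputs and the weights.
\end{lemma}
\begin{proof}
Fix inputs and weights for which \eqref{eq:var} holds and $\Lambda\ge e^{c_1S}$ on a set $E$ with $|E|\ge1/n$. For $x\in E$, the variable $\hat f(x)=\sum_i\ell_i(x)f^*(x_i)$ is Gaussian with standard deviation at least $e^{c_1S/2}$. So $|\hat f(x)|\le e^{c_1S/4}$ has probability at most $e^{-c_1S/4}$. By Markov's inequality, except with probability $2e^{-c_1S/4}$, we have $|\hat f|>e^{c_1S/4}$ on half of $E$. This implies the bound on the norm. Fubini's theorem and a second use of Markov's inequality finish the proof.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:rkhs}}
Part (iii) is Proposition \ref{prop:leb} with $m=\infty$. Let $\lambda=\exp(-CN^{2/3})$ be the resulting lower bound on $\lambda_n(K)$.

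For (i), note that $\|k(x,\cdot)-k(x',\cdot)\|_{\cH_k}\le\|x-x'\|$. Among subspaces of dimension $J$, the span of $e_1,\dots,e_J$ minimizes the mean squared distance to $k(x,\cdot)$. Comparing it with the span of the kernel sections on a grid gives $\EE_x\sum_{j>J}e_j(x)^2\le CJ^{-2/d}$. Take $J=\lceil\lambda^{-d}\rceil$. By Markov's inequality, w.h.p. $\sum_i\sum_{j>J}e_j(x_i)^2\le\lambda/2$. Then
\begin{equation}\label{eq:varxi}
\operatorname{Var}_\xi\Big(\sum_iv_i\xi(x_i)\Big)\ge J^{-2}\big(v^TKv-\tfrac\lambda2\|v\|^2\big)\ge e^{-CN^{2/3}}\|v\|_1^2.
\end{equation}
If $\ln m\le cN^{2/3}$, then $S\ge c^{-1/2}N^{2/3}$, so \eqref{eq:var} holds when $c$ is small. For small $c$, the exceptional probabilities in Lemma \ref{lem:target} are also summable over all pairs $(n,m)$ in this range. By the Borel--Cantelli lemma, almost every $\xi$ is exceptional for only finitely many pairs. Since $\xi$ is bounded, the lower bound on $R(\hat f)$ follows. The upper bound follows from \eqref{eq:upper}.

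For (ii), we bound the norm as in \cite{EMW}. By Hoeffding's inequality, w.h.p. $\|K^m-K\|\le Cn\sqrt{\ln n/m}\le\lambda/2$. So $K^m\succeq K/2$, and
\begin{equation}\label{eq:norm}
\|\hat f\|_{\cH_m}^2=y^T(K^m)^{-1}y\le2y^TK^{-1}y\le2\|f^*\|_{\cH_k}^2.
\end{equation}
Here $W=N^{1/3}$, so \eqref{eq:split} holds for the unit balls of both $\cH_m$ and $\cH_k$. It therefore holds for $(\hat f-f^*)/(3\|f^*\|_{\cH_k})$, which vanishes at the inputs. Lemma \ref{lem:zeros} completes the proof. \qed

\paragraph*{Proof of Theorem \ref{thm:gevrey}}
For (i), use \eqref{eq:upper} to choose an integer $T\asymp N/W$ such that w.h.p. $e^{-T}\|\nu_x\|_{\TV}\le e^{-N/W}$ for all $x$. There is a cutoff $\chi$, equal to $1$ on $Q$ and supported in a fixed small neighborhood of $Q$, with $|\partial^\beta\chi|\le(C_fT)^{|\beta|}$ for $|\beta|\le T$ \cite[Theorem 1.4.2]{H}. Here and below $C_f$ depends on $f^*$. Leibniz's rule and integration by parts give
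\[
|\widehat{\chi f^*}(\omega)|\le C_f\min\big\{1,(C_fT^s/\|\omega\|_\infty)^T\big\}.
\]
Put $V=\eps W$ and $\Omega=\eps^2N$, where $\eps$ is a small constant. Since $s<3/2$, the assumption on $m$ gives $W\ge\sqrt{C_*}\,N^{1-1/s}$ for large $n$. Hence $\Omega\ge eC_fT^s$ if $C_*$ is large. Since $W\to\infty$, we also have $\Delta\le3\eps N/W$. Split the Fourier integral of $\chi f^*$ at $\|\omega\|_\infty=\Omega$. By \eqref{eq:key} and \eqref{eq:power},
\[
|\nu_x(f^*)|\le C_f\Omega^d\big(e^{C\Delta}\|\nu_x\|_m+e^{-T}\|\nu_x\|_{\TV}\big)\le e^{-cN/W}.
\]

For (ii), let $\nu=\sum_iv_i\delta_{x_i}$. By Lemma \ref{lem:resolve},
\[
\operatorname{Var}\nu(\xi_s)=\sum_{\omega\in\ZZ^d}e^{-2\|\omega\|^{1/s}}|\hat\nu(\omega)|^2\ge e^{-CN^{1/s}}\|v\|_1^2.
\]
Under the stated conditions $CN^{1/s}\le c_1S$. For $s>3/2$ this is because $S\ge N^{2/3}$ at every width. We conclude by Lemma \ref{lem:target} and the Borel--Cantelli lemma. \qed

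\section{The two-layer neural network model}

The neural tangent kernel \cite{JGH} of the two-layer network is
\[
\tilde k(x,x')=k(x,x')+(1+x\cdot x')\,\EE_\mu[\sigma'(w\cdot x+b)\sigma'(w\cdot x'+b)].
\]
For $m=\infty$, the lazy solution means the kernel interpolant for $\tilde k$.

\begin{theorem}\label{thm:two}
Theorems \ref{thm:rkhs} and \ref{thm:gevrey} hold for the lazy solution, with $\tilde k$ in place of $k$.
\end{theorem}

We need the following known description of the lazy solution \cite{COB}, and include its short proof.

\begin{lemma}\label{lem:lazy}
Let $F$ be smooth, and suppose that the vectors $\nabla_\vartheta F(x_i;\vartheta_0)$ are linearly independent. Then the lazy solution exists as a uniform limit on $Q$. It is the interpolant $v\cdot\nabla_\vartheta F(\cdot;\vartheta_0)$ with least $\|v\|$.
\end{lemma}
\begin{proof}
Write $\vartheta=\vartheta_0+v/\alpha$. Up to a change of time, training is gradient flow in $v$ started at $0$. On bounded sets of $v$, the model and its gradient converge uniformly to those of the linear model $v\cdot\nabla_\vartheta F(\cdot;\vartheta_0)$. So on any fixed ball and for large $\alpha$, the Gram matrix of the gradients is bounded above and below. While $v$ stays in the ball, this gives $\|\dot v(t)\|\le Me^{-\gamma t}$, with $M,\gamma>0$ independent of $\alpha$ and of the ball. If the radius exceeds $M/\gamma$, the flow never leaves the ball. The flows converge to the linear flow on bounded time intervals, and the exponential bound extends this to $t=\infty$. The linear flow tends to the solution of least norm.
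\end{proof}

\paragraph*{Proof of Theorem \ref{thm:two}}
By Lemma \ref{lem:lazy}, the lazy solution is the minimum-norm solution for the vector-valued random features
\[
\big(\sigma(w\cdot x+b),\ \sigma'(w\cdot x+b),\ \sigma'(w\cdot x+b)\,x\big).
\]
They are holomorphic and bounded by $C$ on $Q_{c/W}$ when $\|w\|_1\le CW$. They are also bounded on $Q$, and Lipschitz as maps from $Q$ to $L^2(\mu)$. This is all that was used in Lemma \ref{lem:zeros}, in \eqref{eq:varxi} and in \eqref{eq:norm}, besides the bound on $\lambda_n$. Their first component is $\varphi$, so the new dual norm dominates $\|\nu\|_m$ and Lemma \ref{lem:key} remains true. The rest of Section \ref{sec:rf} applies with different constants. \qed

\begin{remark}
The obstruction disappears if the inner weights can move freely. Following \cite{LMW}, give $\frac1m\sum_ja_j\varphi(\cdot;\theta_j)$ the path norm $\frac1m\sum_j|a_j|(1+\|\theta_j\|_1)$. By Cauchy--Schwarz, $f^*\in\cH_k$ is an average of functions $\pm M\varphi(\cdot;\theta)/(1+\|\theta\|_1)$ with $M\le(d+2)\|f^*\|_{\cH_k}$. Carath\'eodory's theorem gives an interpolant with $n+1$ neurons and path norm at most $M$. The functions $\varphi(\cdot;\theta)/(1+\|\theta\|_1)$ have bounded ReLU Barron norm, because $\sigma''$ is integrable. So the Rademacher argument of \cite{EMW} gives the Monte Carlo rate for the minimum path norm solution at every width $m>n$. Thus, on the RKHS itself, learning the features reduces the necessary width from $\exp(\Theta(n^{2/(3d)}))$ to at most $n+1$.
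\end{remark}

\section{The deep neural network model}\label{sec:deep}

Let $k_0(x,x')=x\cdot x'$ and $k_l(x,x')=\EE[\sigma(g(x))\sigma(g(x'))]$, where $g$ is a centered Gaussian process with covariance $k_{l-1}+1$. Then $k_1=k$, and $k_L$ is the infinite-width kernel of the output layer of \eqref{eq:deep}. Define $\xi\in\cH_{k_L}$ by \eqref{eq:xi} with $k_L$ in place of $k$.

\begin{theorem}\label{thm:deep}
Fix $L\ge1$.
\begin{enumerate}
\item[(i)] For almost every $f^*=\xi$, all large $n$, and every $m$ with $n\le m\le\exp(cN^{2/3})$, the output-layer solution and the lazy solution each satisfy $R(\hat f)\ge e^{cS}$ with probability at least $1-1/n$.
\item[(ii)] If $m\ge\exp(CN^{2/3})$ and $f^*\in\cH_{k_L}$, then w.h.p. the output-layer solution satisfies $R(\hat f)\le C\|f^*\|^2_{\cH_{k_L}}\sqrt{\ln n/n}$.
\end{enumerate}
\end{theorem}

In the next two lemmas $n\le m\le\exp(N^{2/3})$, so that $W=\sqrt{\ln m}$. The first shows that depth does not shrink the domain of analyticity, and that the last hidden layer has access to a system of coordinates on $Q$.

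\begin{lemma}\label{lem:reg}
W.h.p. the following hold.
\begin{enumerate}
\item[(a)] On $Q_{c/W}$, the maps $u^l$ and $\nabla_\vartheta F(\cdot;\vartheta_0)$ are holomorphic. There $\|u^l\|$, $\|Du^l\|$ and $\|\nabla_\vartheta F\|$ are at most $C$, and $\|D^2u^l\|\le m^C$.
\item[(b)] There is a matrix $B$ with $\|B\|\le1$, depending only on the first $L-1$ layers, such that $\psi=Bu^{L-1}:Q\to\RR^d$ satisfies
\[
\psi(x)-\psi(0)\in Q,\qquad c\|x-x'\|_\infty\le\|\psi(x)-\psi(x')\|_\infty\le\|x-x'\|_\infty.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
W.h.p. $\|A^l\|\le3\sqrt m$ for all $l$. Let $A^l_j$ denote the rows of $A^l$.

(a) Assume the bounds for $u^{l-1}$, and condition on the earlier layers. At a fixed complex point, the gradient of $A^l_j\cdot u^{l-1}$ is Gaussian with bounded variance. A union bound over $j$ and over a net of $m^C$ points, together with the bound on $D^2u^{l-1}$, shows that w.h.p. all these gradients are at most $CW$ on $Q_{c/W}$. For small $c$, the arguments of $\sigma$ then have imaginary part at most $\pi/4$ in modulus. In that strip $\sigma,\sigma',\sigma''$ are bounded, and the chain rule gives the bounds for $u^l$.

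The gradients $\delta^l=\nabla_{b^l}F$ satisfy
\[
\delta^L=m^{-1/2}\operatorname{diag}(\sigma')\,a,\qquad\delta^{l}=m^{-1/2}\operatorname{diag}(\sigma')(A^{l+1})^T\delta^{l+1},
\]
so they have bounded norm. The same follows for $\nabla_{A^l}F=\delta^l(u^{l-1})^T$ and $\nabla_aF=u^L$.

(b) Let $B_0=I_d+\mathbf 1\mathbf 1^T$, and write $\psi^l=B_lu^l$. Given $B_{l-1}$ with bounded norm, let $\beta$ be $\frac12\mathbf 1_{[-H,H]}$ divided by the standard Gaussian density, and put
\[
B_l=m^{-1/2}B_{l-1}(A^l)^T\operatorname{diag}(\beta(b^l_j)).
\]
Then $\|B_l\|\le3\|B_{l-1}\|\sup\beta$, and
\[
\psi^l(x)=\frac1m\sum_j\beta(b^l_j)\,\sigma(A^l_j\cdot u^{l-1}(x)+b^l_j)\,B_{l-1}A^l_j.
\]
By Gaussian integration by parts, its conditional mean is $q(x)\psi^{l-1}(x)$, where
\[
q(x)=\tfrac12\,\EE\big[\sigma(A^l_1\cdot u^{l-1}(x)+H)-\sigma(A^l_1\cdot u^{l-1}(x)-H)\big].
\]
Since $u^{l-1}$ and $Du^{l-1}$ are bounded by $C$, we have $q\to1$ in $C^1(Q)$ as $H\to\infty$, uniformly in $m$. For fixed $H$, the summands and their gradients have bounded sub-exponential norms. By Bernstein's inequality on a net of $m^C$ points, w.h.p. $\psi^l$ is within any prescribed constant of its mean in $C^1(Q)$.

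Choosing a large constant $H$ at each layer, we obtain $\|D\psi^{L-1}-B_0\|\le1/2$ on $Q$. So all entries of $D\psi^{L-1}$ are positive, and $v^TD\psi^{L-1}v\ge\|v\|^2/2$. Take $B=B_{L-1}/C$.
\end{proof}

For the deep network, put $\|\nu\|_m=\|\nu(u^L)\|$. Lemma \ref{lem:key} survives in the coordinates $\psi$, up to a factor of modulus one.

\begin{lemma}\label{lem:keydeep}
Let $V,\Omega,T$ be as in the proof of the lower bound in Proposition \ref{prop:leb}. W.h.p., for every signed measure $\nu$ there is a continuous real function $\phi$ on $Q$ such that
\[
\sup_{\|\omega\|_\infty\le\Omega}\big|\nu(e^{i\phi+i\omega\cdot\psi})\big|\le e^{C\Delta}\|\nu\|_m+e^{-T}\|\nu\|_{\TV}.
\]
\end{lemma}
\begin{proof}
Condition on the first $L-1$ layers, and write $u=u^{L-1}$. Each row of $A^L$ can be written as $A'+B^Tw$, with independent $A'\sim\mathcal N(0,I-B^TB)$ and $w\sim\mathcal N(0,I_d)$. The neurons of the last layer are then independent copies of
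\[
\sigma(A'\cdot u(x)+w\cdot\psi(x)+b).
\]
Let $\Phi_\nu(A',\theta)$ be the integral of this function against $\nu$. Let $\mathcal A$ be the set of $A'$ for which $|A'\cdot u|\le C$ on $Q$ and the gradient of $A'\cdot u$ is at most $CW$ on $Q_{c/W}$. For large $C$ this set has probability at least $1/2$. The first condition follows from Dudley's entropy bound, since $u$ is bounded and Lipschitz. The second follows from the net argument in Lemma \ref{lem:reg}.

We repeat the proof of Lemma \ref{lem:key} with $U=CV$, starting with Step 2. For $(A',\theta)\in\mathcal A\times\Theta$, the neuron is holomorphic and bounded by $1$ on $Q_{c/W}$, after decreasing $c$. So on $\mathcal A\times\Theta$ the function $\Phi_\nu$ is within $e^{-J}$ of a fixed space of dimension
\[
(CWJ)^d\le(C\sqrt\eps)^dn.
\]
In both cases of \eqref{eq:param}, Theorem \ref{thm:vc} applies with $\eta=e^{-C_2V^2}$ when $\eps$ is small. It gives $|\Phi_\nu|\le y$ on $\mathcal A\times\Theta$, outside a set of probability $2\eta$.

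By Fubini's theorem there is $A'\in\mathcal A$ for which the exceptional $\theta$ have measure at most $4\eta$. The function $\Phi_\nu(A',\cdot)$ is holomorphic and bounded by $1$ on a fixed complex neighborhood of $\RR^{d+1}$. The rest of Step 2 therefore bounds $\sup_\Theta|\Phi_\nu(A',\cdot)|$ as before. In Step 1 we substitute $A'\cdot u(x)+w\cdot\psi(x)\in[-U,U]$ for $w\cdot x$. This gives the claim with $\phi=tA'\cdot u$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:deep}}
Let $K_l=(k_l(x_i,x_j))$. The projection of $\sigma(g(x))$ onto the linear span of the process $g$ is $q(x)g(x)$, where $q(x)=\EE\sigma'(g(x))\ge c$. Hence $\lambda_n(K_l)\ge c\lambda_n(K_{l-1})$ for $l\ge2$. By Theorem \ref{thm:rkhs}(iii), w.h.p.
\[
\lambda_n(K_L)\ge e^{-CN^{2/3}}.
\]
Since $\sigma$ is $1$-Lipschitz, so is $x\mapsto k_L(x,\cdot)\in\cH_{k_L}$. Thus \eqref{eq:varxi} holds for the present $\xi$.

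For (i), the vectors $u^{L-1}(x_i)$ are almost surely distinct. As in Section \ref{sec:rf}, the vectors $u^L(x_i)$ are then almost surely linearly independent. By Lemma \ref{lem:lazy}, both solutions are minimum-norm interpolants for a feature map, namely $u^L$ or $\nabla_\vartheta F$. Both maps contain $u^L$, and both are holomorphic and bounded on $Q_{c/W}$. So Lemma \ref{lem:zeros} gives \eqref{eq:power} for either solution.

Apply Lemma \ref{lem:runge} with the parameters \eqref{eq:param}, the points $z_i=\psi(x_i)-\psi(0)$, and $D=\psi([0,\delta]^d)-\psi(0)$. Its hypotheses hold by Lemma \ref{lem:reg}(b). In the proof of Proposition \ref{prop:leb}, test $\nu_x$ against $e^{i\phi}G(\psi-\psi(0))$, where $\phi$ is given by Lemma \ref{lem:keydeep} for $\nu_x$. The factor $e^{i\phi}$ changes no modulus, so the same contradiction arises. Hence $\Lambda\ge e^{c_1S}$ on a set of measure at least $c\delta^d\ge1/n$, for a new constant $c_1$. Lemma \ref{lem:target} and the Borel--Cantelli lemma now give (i), as in the proof of Theorem \ref{thm:rkhs}.

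For (ii), $\EE[\sigma(g)\sigma(g')]$ is a Lipschitz function of the covariance of a centered Gaussian pair $(g,g')$, because $\sigma,\sigma',\sigma''$ are bounded. Applying Hoeffding's inequality layer by layer, we find that w.h.p.
\[
\max_{i,j}|u^L(x_i)\cdot u^L(x_j)-k_L(x_i,x_j)|\le C\sqrt{\ln n/m}.
\]
As in \eqref{eq:norm}, it follows that $\hat f=v\cdot u^L$ with $\|v\|^2\le2\|f^*\|^2_{\cH_{k_L}}$. The map $u^L$ is independent of the inputs and has norm at most $1$. So the class $\{v\cdot u^L:\|v\|\le M\}$ has Rademacher complexity at most $M/\sqrt n$, and the generalization bound used in \cite[Section 2]{EMW} gives (ii). \qed

\section{Concluding Remarks}

For tanh features in fixed dimension, the second descent is not complete until the width is a power of $1/\lambda_n(K)$. A network of polynomial width is analytic on a strip of width about $(\ln n)^{-1/2}$, whereas a typical element of the limiting RKHS is far less regular. Exact interpolation amplifies the difference. This does not contradict \cite{MMM,CMM,CS,DLM}, but it shows that their assumptions cannot simply be dropped.

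Our results have three limitations. The constants depend on $d$, and the thresholds for $\ln m$ are determined only up to constant factors. The divergence that we exhibit takes place near the boundary of the input domain and concerns exact interpolation, so it does not apply to ridge regression or early stopping. Finally, gradient flow is covered only in the lazy limit, and for deep lazy networks we prove only the lower bound. At a fixed output scale, a network of polynomial width may have to leave the lazy regime in order to interpolate. Whether it then generalizes remains open.

\begin{thebibliography}{99}
\small
\bibitem{ABFCP} F. Auricchio, M. R. Belardo, G. Fabiani, F. Calabr\`o and A. F. Pascaner. On the accuracy of interpolation based on single-layer artificial neural networks with a focus on defeating the Runge phenomenon. \emph{Soft Computing}, 2024.
\bibitem{BHMM} M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS} 116, 2019.
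\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestija} 7, 1973.
\bibitem{CMM} M. Celentano, T. Misiakiewicz and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996.
\bibitem{CS} Z. Chen and H. Schaeffer. Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477.
\bibitem{COB} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{CR} D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.} 23, 1992.
\bibitem{DLM} L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{EMW} W. E, C. Ma and L. Wu. The generalization error of the minimum-norm solutions for over-parameterized neural networks. arXiv preprint, December 2019.
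\bibitem{H} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{LMW} Z. Li, C. Ma and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132.
\bibitem{MMM} S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.} 59, 2022.
\bibitem{MY} P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
\bibitem{PSG} A. Panigrahi, A. Shetty and N. Goyal. Effect of activation functions on the training of overparametrized neural nets. \emph{ICLR}, 2020.
\bibitem{PTK} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Review} 53, 2011.
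\bibitem{RZ} C. Rieger and B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Adv. Comput. Math.} 32, 2010.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
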